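\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ax}[1]{\textup{\textbf{#1}}}
\newcommand{\IUM}{\ax{IUM$^+$}}

\begin{document}

\title{\bf Inter-unions marginality and axiomatizations of the Winter value without symmetry or additivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Winter value extends the Shapley and Owen values to cooperative games with nested unions. We show that, when the player set and the number of levels may vary, it is characterized by efficiency, null player out and super inter-unions marginality. No symmetry, anonymity, additivity or transfer axiom is assumed. We work on classes of games closed under renaming players, merging players and adding null players. The characterization holds on every such class that is a convex cone and contains a game of non-zero total worth. It also holds on every such class of monotonic simple games that is closed under compounding. On simple games of dimension at most $k$ it holds if and only if $k\ge 2$. For weighted majority games, the case $k=1$, it is restored by the monotonic version of the marginality axiom. On the class of all games with an ordinary coalition structure, the three axioms imply symmetry between unions.

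\bigskip
\noindent{\bf Keywords}: TU-game; level structure; Winter value; Owen value; inter-unions marginality; null player out; weighted majority game

\medskip
\noindent{\bf AMS subject classification:} 91A12, 91B12

\noindent{\bf JEL classification:} C71, D72
\end{abstract}

\section{Introduction}\label{sec1}

Players who bargain are often organized in unions, and unions often contain smaller unions. A parliament, for example, may consist of alliances, an alliance of parties, and a party of factions. A single layer of unions is described by a game with coalition structure (CS-game) \citep{AD}, and several layers by a game with level structure (LS-game) \citep{Wi}. \citet{Ow} extended the Shapley value \citep{Sh} to the first model, and \citet{Wi} extended it to the second. Both characterizations use additivity and symmetry between unions. Later work replaces additivity by marginality in the sense of \citet{Yo} or by differential marginality \citep{KY,Ca10}, or uses balanced contributions \citep{CLW}. Each of these results has an axiom that treats two players or two unions alike.

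\citet{HSZ} showed that symmetry between unions can be weakened if marginality is strengthened. Their axiom of super inter-unions marginality lets a player's payoff depend only on his contributions to coalitions that split no other union. With efficiency, symmetry within unions and equal payoffs for highly mutually dependent unions, it characterizes the Owen value on a fixed player set. They left the extension to level structures open. Their result also raises a more basic question: how much equal treatment has to be assumed at all?

The aim of this paper is to show that none has to be assumed, provided that the player set and the number of levels may vary. We use three axioms. Efficiency says that the worth of the grand coalition is distributed. Null player out \citep{DH} says that removing a player who never contributes leaves the other payoffs unchanged. The third axiom is super inter-unions marginality, stated for level structures. None of the three compares the payoffs of two players, and none involves a sum of games.

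We consider classes of games that are closed under renaming players, merging players and adding null players, and we obtain four results. First, the three axioms characterize the Winter value on every such class that is a convex cone and contains a game of non-zero total worth. Examples are the classes of all games, of superadditive games, of convex games and of constant-sum games. Second, they characterize it on every such class of monotonic simple games that is closed under compounding. Examples are the classes of all simple games, of proper games and of decisive games. Third, on voting games defined by at most $k$ simultaneous weighted majorities, they characterize it exactly when $k\ge2$. Fourth, on weighted majority games, uniqueness is restored if larger inter-unions contributions are required never to lower a payoff. We also prove that on all CS-games the three axioms imply symmetry between unions, so that adding symmetry within unions gives the Owen value.

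The results for voting games yield the index of \citet{SS} and its coalitional extensions without the transfer axiom of \citet{Du}. Transfer or a weakening of it is retained by \citet{LV}, \citet{EH}, \citet{Ha} and \citet{Ab}. \citet{Kh} studies marginalist power indices without transfer, and uses symmetry to single out the Shapley--Shubik index. When simple games are required to be monotonic, as they are here, Young's axioms do not suffice even for three players (Remark~\ref{rem3}).

The closest earlier result known to us is that of \citet{Be22}. He characterizes the Shapley value of TU-games by efficiency and two axioms on removing and splitting disjointly productive players. The split in our Lemma~\ref{lem3} is of his kind. Deriving symmetry from a merging property, as in Lemma~\ref{lem2}, follows \citet{Ca12} on the Banzhaf value. In those papers the merging or splitting property is an axiom, as is the neutral collusions property of \citet{Be23} for level structures. Here it is a consequence of the three axioms (Lemma~\ref{lem1}). A related link between marginality and reallocations inside a coalition is due to \citet{BH}.

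Section~\ref{sec2} fixes the notation for TU-games, LS-games and the Winter value. Section~\ref{sec3} contains the axioms, the characterizations and the independence examples. Section~\ref{sec4} closes with two open questions.

\section{Preliminaries}\label{sec2}

\subsection{TU-games}\label{sec21}

A \emph{player set} is a non-empty finite subset of a fixed infinite set $\mathcal U$. A \emph{TU-game} on $N$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We omit the braces around single players and write
\[
\Delta_iv(S)=v(S\cup i)-v(S),\qquad S\subseteq N\setminus i .
\]
Player $i$ is \emph{null} if $\Delta_iv=0$. For $\emptyset\ne T\subseteq N$, the \emph{unanimity game} $u_T$ has worth $1$ on the supersets of $T$ and $0$ elsewhere. The games $u_i$ are called \emph{dictatorial}. Every game has a unique expansion $v=\sum_T\lambda_T(v)u_T$.

For a map $f:N\to N'$ between player sets, the \emph{regrouping} $v^f$ is the game on $N'$ given by $v^f(S)=v(f^{-1}(S))$. Regrouping covers renaming players, merging players, and adding or deleting null players. A \emph{domain} is a non-empty class $\cD$ of games closed under regrouping, and $\cD^N$ is the set of its games on $N$. A domain is a \emph{cone} if each $\cD^N$ is closed under sums and positive multiples. Since $f^{-1}$ preserves unions, intersections and complements, the classes of all, monotonic, superadditive, convex, concave, balanced and constant-sum games are domains. All of them are cones.

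A \emph{simple game} is a monotonic game with worths in $\{0,1\}$ and $v(N)=1$. Coalitions of worth $1$ \emph{win} and the others \emph{lose}. A \emph{swing} of $i$ is a coalition $S$ with $\Delta_iv(S)=1$. A \emph{veto player} belongs to all winning coalitions. The \emph{dual} of $v$ is $v^*(S)=1-v(N\setminus S)$, and $v$ is \emph{decisive} if $v^*=v$. Let $\cP_k$ be the class of simple games in which any $k$ winning coalitions, not necessarily distinct, have a common member. Thus $\cP_1$ consists of all simple games and $\cP_2$ of the \emph{proper} ones.

Let $v$ be a simple game on $M$, and let $g_j$, $j\in M$, be simple games on $N$. Their \emph{compound} is the simple game $S\mapsto v(\{j\in M:g_j(S)=1\})$ on $N$. A domain of simple games contains all dictatorial games. If it is closed under compounding, it is therefore a clone of non-constant monotone Boolean functions. We use the following part of the classification of Boolean clones \citep{Po,BCRV}.

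\medskip
\noindent{\bf Post's theorem.} \emph{A domain of simple games that is closed under compounding is one of the following classes, or consists of the duals of the games in one of them: the dictatorial games, the unanimity games, the decisive games, the games with a veto player, or $\cP_k$ for some $k\ge1$.}
\medskip

For weights $w_j\ge0$ and a quota $0<q\le w(N)$, where $w(S)=\sum_{j\in S}w_j$, the \emph{weighted majority game} $[q;w]$ is the simple game in which $S$ wins if and only if $w(S)\ge q$. Every such game has an integer representation. The weights can moreover be chosen positive and such that distinct coalitions have distinct weights: multiply an integer representation by $2^{|N|}$ and add $1,2,\dots,2^{|N|-1}$ to the weights.

The \emph{intersection} of simple games on $N$ is the game in which a coalition wins if it wins in all of them. A simple game has \emph{dimension at most $k$} if it is an intersection of at most $k$ weighted majority games \citep{TZ}. These games form a domain $\cW_k$.

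\subsection{LS-games and the Winter value}\label{sec22}

A \emph{level structure} on $N$ is a sequence $\cL=(\cB^0,\cB^1,\dots)$ of partitions of $N$ such that $\cB^0=\{N\}$, each partition weakly refines the preceding one, and some $\cB^d$ consists of singletons. The least such $d$ is the \emph{depth} of $\cL$. This is Winter's model, written so that repeating the last partition does not give a new structure. The restriction $\cL_{|T}$ to a non-empty $T\subseteq N$ is obtained by restricting each partition.

The members of the partitions are called \emph{unions}. The \emph{children} of $B\in\cB^l$ are the members of $\cB^{l+1}$ contained in $B$. A coalition $S$ \emph{splits} $B$ if $\emptyset\ne S\cap B\ne B$. For a union $B$, let
\[
\cA(B)=\{S\subseteq N\setminus B:\ S\text{ splits no union disjoint from }B\}.
\]
The numbers $\Delta_iv(S)$ with $S\in\cA(i)$ are the \emph{inter-unions marginal contributions} of $i$.

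An \emph{LS-game} is a triple $(N,v,\cL)$. Those of depth at most one are ordinary TU-games. Those of depth at most two are the CS-games, with coalition structure $\cB=\cB^1$, and for them the preceding definition is that of \citet{HSZ}. The \emph{quotient game} $v^{\cB}$ of a CS-game is obtained by merging each member of $\cB$ into one player.

A \emph{value on a domain} $\cD$ assigns a vector $\varphi(N,v,\cL)\in\mathbb R^N$ to every player set $N$, every $v\in\cD^N$ and every level structure $\cL$ on $N$. We write $\varphi(v)$ when $N$ and $\cL$ are clear.

Let $\Pi(\cL)$ be the set of orders of $N$ in which every union is an interval, and let $P_i^\pi$ be the set of predecessors of $i$ in $\pi$. The \emph{Winter value} is
\begin{equation}\label{eqWi}
Wi_i(N,v,\cL)=\frac1{|\Pi(\cL)|}\sum_{\pi\in\Pi(\cL)}\Delta_iv(P_i^\pi).
\end{equation}
It equals the Shapley value $Sh$ at depth at most one and the Owen value $Ow$ at depth at most two.

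We recall the standard axioms. On a domain, each axiom refers only to games in that domain.

\emph{Efficiency} (\ax{E}). $\sum_{i\in N}\varphi_i(N,v,\cL)=v(N)$.

\emph{Null player out} (\ax{NPO}). If $i$ is null in $v$, then $\varphi_j(N,v,\cL)=\varphi_j(N\setminus i,v,\cL_{|N\setminus i})$ for all $j\in N\setminus i$.

\emph{Null player property} (\ax{N}). If $i$ is null in $v$, then $\varphi_i(N,v,\cL)=0$.

\emph{Marginality} (\ax{M}). If $\Delta_iv=\Delta_iv'$, then $\varphi_i(N,v,\cL)=\varphi_i(N,v',\cL)$.

\emph{Symmetry within unions} (\ax{SWU}), for CS-games. If $i,j\in B\in\cB$ and exchanging $i$ and $j$ leaves $v$ unchanged, then $\varphi_i(v)=\varphi_j(v)$.

\section{Axiomatizations of the Winter value}\label{sec3}

We first state the two inter-unions axioms and derive the consequences that hold on every domain. We then treat cones, classes closed under compounding, and games of bounded dimension.

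\subsection{The axioms and some consequences}\label{sec31}

\emph{Super inter-unions marginality} (\IUM). If $\Delta_iv(S)=\Delta_iv'(S)$ for all $S\in\cA(i)$, then $\varphi_i(N,v,\cL)=\varphi_i(N,v',\cL)$.

This is the axiom of \citet{HSZ} for level structures. It reflects the view that a player deals with a union to which he does not belong only as a whole.

\emph{Inter-unions monotonicity} (\ax{IUMon}). If $\Delta_iv(S)\ge\Delta_iv'(S)$ for all $S\in\cA(i)$, then $\varphi_i(N,v,\cL)\ge\varphi_i(N,v',\cL)$.

This is the corresponding form of Young's strong monotonicity. It is assumed only in Theorem~\ref{thm4}.

\begin{observation}\label{obs}
On every domain the following hold.

(i) \ax{IUMon} implies \IUM, which implies \ax{M}. Moreover, \ax{E} and \ax{NPO} imply \ax{N}.

(ii) The Winter value satisfies \ax{E}, \ax{NPO} and \ax{IUMon}.
\end{observation}

\begin{proof}
The first two implications are immediate. A null player $i$ receives $v(N)-v(N\setminus i)=0$ by \ax{E} and \ax{NPO}.

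In (\ref{eqWi}), the contributions along each order sum to $v(N)$, and $P_i^\pi\in\cA(i)$. This gives \ax{E} and \ax{IUMon}. A uniformly random member of $\Pi(\cL)$ is obtained by ordering the children of each union uniformly and independently. Deleting $i$ from it therefore gives a uniformly random member of $\Pi(\cL_{|N\setminus i})$. This gives \ax{NPO}.
\end{proof}

The proofs below use two operations.

To \emph{merge} a union $B$ into a player $b\in B$, put $N'=(N\setminus B)\cup b$ and pass to $(N',v^f,\cL_{|N'})$, where $f$ sends $B$ to $b$ and fixes the other players.

To \emph{expand} a player $i$ into a finite set $K$ with $K\cap N=\{i\}$, let $d$ be the depth of $\cL$. Add the new players to the union of $i$ at the levels $0,\dots,d$, and use singletons at all later levels. The resulting structure on $N\cup K$ has depth at most $d+1$ and restricts to $\cL$ on $N$. It has $K$ as a union and is preserved by all permutations of $K$.

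In the next four lemmas, $\varphi$ is a value on a domain $\cD$ that satisfies \ax{E}, \ax{NPO} and \IUM.

\begin{lemma}\label{lem1}
If a union $B$ is merged into $b\in B$, then each player outside $B$ keeps his payoff, and $b$ receives the former total payoff of $B$.
\end{lemma}

\begin{proof}
Let $v'$ be the merged game with the members of $B\setminus b$ added back as null players. Then $v$ and $v'$ agree on all coalitions that do not split $B$. If $j\notin B$ and $S\in\cA(j)$, then neither $S$ nor $S\cup j$ splits $B$. Hence
\[
\varphi_j(N,v,\cL)\stackrel{\IUM}{=}\varphi_j(N,v',\cL)\stackrel{\ax{NPO}}{=}\varphi_j(N',v^f,\cL_{|N'}).
\]
The assertion about $b$ follows from \ax{E}.
\end{proof}

\begin{lemma}\label{lem2}
For every bijection $f:N\to N'$ and every $i\in N$, we have $\varphi_{f(i)}(N',v^f,f(\cL))=\varphi_i(N,v,\cL)$.
\end{lemma}

\begin{proof}
Since $\mathcal U$ is infinite, $f$ is a composition of maps that replace one player $j$ by a new player $j'$. It suffices to treat such a map. Expand $j$ into $\{j,j'\}$ and add $j'$ to $v$ as a null player. Merging $\{j,j'\}$ into $j$ gives the original LS-game, and merging it into $j'$ gives the renamed one. Apply Lemma~\ref{lem1} to both mergers.
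\end{proof}

\begin{lemma}\label{lem3}
Let $v,v_1,v_2\in\cD^N$ satisfy $\Delta_iv=\Delta_iv_1+\Delta_iv_2$, and let $i'\notin N$. Suppose that $\cD$ contains the game $z$ on $N\cup i'$ given by
\[
z(S)=v(R)+u_i(S)\,\Delta_iv_1(R)+u_{i'}(S)\,\Delta_iv_2(R),\qquad R=S\setminus\{i,i'\}.
\]
Then $\varphi_i(N,v,\cL)=\varphi_i(N,v_1,\cL)+\varphi_i(N,v_2,\cL)$ for every $\cL$.
\end{lemma}

\begin{proof}
Expand $i$ into $\{i,i'\}$. Let $z_1$ be $v_1$ with the null player $i'$ added. Let $z_2$ be obtained from $v_2$ by renaming $i$ as $i'$ and then adding $i$ as a null player. Merging $\{i,i'\}$ into $i$ turns $z,z_1,z_2$ into $v,v_1,v_2$. Also $\Delta_iz=\Delta_iz_1$ and $\Delta_{i'}z=\Delta_{i'}z_2$. Hence
\[
\varphi_i(v)=\varphi_i(z)+\varphi_{i'}(z)\stackrel{\ax{M}}{=}\varphi_i(z_1)+\varphi_{i'}(z_2)=\varphi_i(v_1)+\varphi_i(v_2).
\]
The first equality is Lemma~\ref{lem1}, and the last follows from Lemma~\ref{lem1} and \ax{N}.
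\end{proof}

\begin{lemma}\label{lem4}
Let $\cD$ be a domain of simple games, or a cone containing a game with $v(N)\ne0$. Suppose that, for all $N$ and $\cL$, all $r\ge1$ and all $v_s,v_s'\in\cD^N$,
\begin{equation}\label{eqL}
\sum_{s=1}^r v_s=\sum_{s=1}^r v_s'\quad\Longrightarrow\quad\sum_{s=1}^r\varphi(v_s)=\sum_{s=1}^r\varphi(v_s').
\end{equation}
Then $\varphi=Wi$.
\end{lemma}

\begin{proof}
Put $\psi=\varphi-Wi$. By Observation~\ref{obs}, Lemmas~\ref{lem1} and~\ref{lem2} apply to both values. We use induction on $|N|$.

\emph{Induction basis}: For one player, $\psi=0$ by \ax{E}.

\emph{Induction hypothesis} (\ax{IH}): Let $|N|\ge2$, and suppose that $\psi=0$ on all smaller player sets.

\emph{Induction step}: By \ax{N}, \ax{NPO} and \ax{IH}, $\psi$ vanishes on each game in $\cD^N$ that has a null player. Let $v\in\cD^N$ be arbitrary, let $d$ be the depth of $\cL$, and choose $B\in\cB^{d-1}$ with $|B|\ge2$. By Lemma~\ref{lem1} and \ax{IH},
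\begin{equation}\label{eqB}
\psi_j(v)=0\ \text{ for all } j\notin B,\qquad \sum_{j\in B}\psi_j(v)=0.
\end{equation}
Take distinct $i,j\in B$. Their transposition $\tau$ preserves $\cL$. We claim that $v$ can be made $\tau$-invariant by adding at most two games from $\cD^N$, each of which has a null player.

\textbf{Case 1.} $N=\{i,j\}$. Put $c=v(i)-v(j)$. If $c=0$, nothing has to be added. Otherwise both $v+cu_j$ and $v-cu_i$ are $\tau$-invariant, and one of $cu_j$ and $-cu_i$ lies in $\cD$. For simple games this holds because $c=\pm1$. For a cone, merge all players of a game of non-zero total worth and rescale.

\textbf{Case 2.} There is a third player $l$. Fix the members of a coalition other than $i,j,l$, and write its worth as $v(x,y,t)$, where $x,y,t\in\{0,1\}$ indicate the presence of $i,j,l$. Define
\[
p(x,y,t)=v(t,x,t),\qquad p'(x,y,t)=v(y,t,t).
\]
Both games are regroupings of $v$. Player $j$ is null in $p$, and player $i$ is null in $p'$. At both $(t,1-t,t)$ and $(1-t,t,t)$, the game $v+p+p'$ has the worth
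\[
v(t,1-t,t)+v(1-t,t,t)+v(t,t,t).
\]
So it is $\tau$-invariant, and the claim is proved.

Apply (\ref{eqL}), which also holds for $Wi$, to the equality between the invariant sum and its image under $\tau$. Since $\psi$ vanishes on the added games and their images, we get $\psi(v)=\psi(v^\tau)$. By Lemma~\ref{lem2}, $\psi_j(v)=\psi_j(v^\tau)=\psi_i(v)$. Thus $\psi(v)$ is constant on $B$, and (\ref{eqB}) gives $\psi(v)=0$.
\end{proof}

\subsection{Axiomatizations}\label{sec32}

The first characterization covers the class of all TU-games and the other cones listed in Subsection~\ref{sec21}.

\begin{theorem}\label{thm1}
Let the domain $\cD$ be a cone containing a game with $v(N)\ne0$. The Winter value is the unique value on $\cD$ that satisfies efficiency (\ax{E}), null player out (\ax{NPO}) and super inter-unions marginality (\IUM).
\end{theorem}

\begin{proof}
\emph{Existence}. This follows from Observation~\ref{obs}.

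\emph{Uniqueness}. Let $v_1,v_2\in\cD^N$, $v=v_1+v_2$ and $i\in N$. The game $z$ of Lemma~\ref{lem3} is the sum of the games $z_1$ and $z_2$ in its proof, so $z\in\cD$. Therefore $\varphi(v)=\varphi(v_1)+\varphi(v_2)$. This implies (\ref{eqL}), and Lemma~\ref{lem4} applies.
\end{proof}

The argument uses only one additional level. It therefore has the following consequence for values that are defined on CS-games alone.

\begin{corollary}\label{cor}
Let $\varphi$ be defined on all CS-games, with variable player set, and let it satisfy \ax{E}, \ax{NPO} and \IUM. Then the total payoff of each $B\in\cB$ is its Shapley value in $v^{\cB}$. In particular, $\varphi$ satisfies symmetry between unions. The Owen value is the only such $\varphi$ that also satisfies \ax{SWU}.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem1} does not increase the depth. For structures of depth at most one, the proofs of Lemmas~\ref{lem2}--\ref{lem4} use only structures of depth at most two. Hence $\varphi=Sh$ at depth at most one. Merging each member of $\cB$ gives the first assertion.

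The Owen value satisfies all four axioms. If $\varphi$ does too, then $\psi=\varphi-Ow$ sums to zero on each $B\in\cB$. Following \citet{Yo}, we use induction on the number of $T$ with $\lambda_T(v)\ne0$. If $i$ lies outside such a $T$, then $\psi_i(v)=\psi_i(v-\lambda_T(v)u_T)=0$ by \ax{M} and induction. The remaining members of $B$ lie in every such $T$, so they are pairwise symmetric. By \ax{SWU}, their components of $\psi(v)$ are equal, and hence zero. The last argument also covers $v=0$.
\end{proof}

We now turn to voting games. Here sums are not available, and the game $z$ of Lemma~\ref{lem3} need not be monotonic. We overcome this by using two additional levels. At the first, a voter is replaced by a committee in which no swing of a member contains another of his swings. At the second, these swings can be handed to separate delegates without destroying monotonicity.

\begin{theorem}\label{thm2}
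Let $\cD$ be a domain of simple games that is closed under compounding. The Winter value is the unique value on $\cD$ that satisfies efficiency (\ax{E}), null player out (\ax{NPO}) and super inter-unions marginality (\IUM).
\end{theorem}

\begin{proof}
\emph{Existence}. This follows from Observation~\ref{obs}.

\emph{Uniqueness}. We have $\Delta_iv^*(S)=\Delta_iv((N\setminus i)\setminus S)$, and $\cA(i)$ is closed under complements in $N\setminus i$. Duality also commutes with deleting null players. So if $\varphi$ satisfies the axioms on a domain, then $v\mapsto\varphi(v^*)$ satisfies them on the dual domain. Reversing the orders in (\ref{eqWi}) gives $Wi(v^*)=Wi(v)$. It therefore suffices to treat the five types of class named in Post's theorem.

\textbf{Case 1.} $\cD$ consists of the dictatorial games or of the unanimity games. The members of $\cD^N$ are linearly independent, so two equal sums in (\ref{eqL}) have the same terms. Lemma~\ref{lem4} applies.

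\textbf{Case 2.} $\cD=\cP_k$, or $\cD$ consists of the decisive games. Fix $N$, $\cL$ and $i\in N$, and put $A=N\setminus i$ and $a=|A|$. Let $m=ka+2$ for $\cP_k$, and $m=a+1$ for decisive games. Expand $i$ into a set $K$ of $m$ players. Let $g$ be the game on $A\cup K$ in which a coalition wins if it has at least $m$ members. Since $a<m$, merging $K$ into $i$ turns $g$ into $u_i$.

For each $x\in K$ separately, expand $x$ further into a set $K_x=\{x_R:R\subseteq A\}$ with $x_\emptyset=x$. The players $x_R$ are distinct, except that we set $x_R=x_{A\setminus R}$ in the decisive case. For $R\subseteq A$, $X\subseteq K\setminus x$ and $Y\subseteq K_x$, define
\[
g_x(R\cup X\cup Y)=
\begin{cases}
1,& |R|+|X|\ge m,\\
1,& |R|+|X|=m-1\text{ and }x_R\in Y,\\
0,&\text{otherwise}.
\end{cases}
\]
Enlarging $R$ or $X$ increases $|R|+|X|$ by at least one, so $g_x$ is monotonic. It is a simple game, and merging $K_x$ into $x$ turns it into $g$.

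We check that $g_x\in\cD$. Each winning coalition omits at most $a$ of the $m-1$ players in $K\setminus x$. If $m=ka+2$, any $k$ winning coalitions therefore have a common member. In the decisive case, $g_x$ is a majority vote among $2a$ players with ties broken by $x_R$. A coalition and its complement have the same tie-breaker, so $g_x$ is decisive.

For $v\in\cD^N$, define
\[
z(S)=v(S\cap A)+g(S)\,\Delta_iv(S\cap A),\qquad
z_x(S)=v(S\cap A)+g_x(S)\,\Delta_iv(S\cap A).
\]
The game $z_x$ is the compound of $v$ with $g_x$ in the place of $i$ and $u_j$ in the place of each $j\in A$. Hence $z_x\in\cD$. Merging $K_x$ turns $z_x$ into $z$, and merging $K$ turns $z$ into $v$. By Lemma~\ref{lem1},
\begin{equation}\label{eqsum}
\varphi_i(v)=\sum_{x\in K}\varphi_x(z)=\sum_{x\in K}\sum_{y\in K_x}\varphi_y(z_x).
\end{equation}

Let $y=x_R$. Every swing $S$ of $y$ in $g_x$ satisfies $S\cap A=R$, or possibly $S\cap A=A\setminus R$ in the decisive case. For decisive $v$ we have $\Delta_iv(R)=\Delta_iv(A\setminus R)$. So in either case
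\[
\Delta_yz_x=\Delta_iv(R)\,\Delta_yg_x .
\]
Neither $g_x$ nor the expanded level structure depends on $v$. By \ax{N}, $\varphi_y(z_x)=0$ when $\Delta_iv(R)=0$. By \ax{M}, $\varphi_y(z_x)$ is the same for all $v$ with $\Delta_iv(R)=1$. Thus (\ref{eqsum}) yields numbers $c_R$, independent of $v$, such that
\begin{equation}\label{eqlin}
\varphi_i(v)=\sum_{R\subseteq A}c_R\,\Delta_iv(R).
\end{equation}
This implies (\ref{eqL}), and Lemma~\ref{lem4} applies.

\textbf{Case 3.} $\cD$ consists of the games with a veto player. Use the construction of Case 2 with $m=a+1$ and all $x_R$ distinct. If $j\ne i$ is a veto player of $v$, then he is a veto player of each $z_x$, so $z_x\in\cD$. Membership of $g_x$ in $\cD$ was needed only for this conclusion. Hence (\ref{eqlin}) holds, with common coefficients, for all games that have a veto player other than $i$.

A game with veto player $j\ne i$ is a linear combination of the games $u_T$ with $j\in T$. Formula (\ref{eqlin}) applies to these games, and $\varphi(u_T)=Wi(u_T)$ by Case 1. So $\varphi_i(v)=Wi_i(v)$. For any $v\in\cD^N$ this determines all payoffs but at most one, and \ax{E} determines the last.
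\end{proof}

Voting bodies commonly use one weighted majority, or a small number of them at once. The next result determines for which bounds on this number the three axioms suffice.

We need some notation. Fix $N$, $\cL$ and $i$, and put $A=N\setminus i$. By \ax{M}, the payoff of $i$ in a simple game depends only on the family $D$ of all his swings. We denote it by $F_i(D)$, and we put $F_i(D)=0$ for the empty family, in agreement with \ax{N}. For positive integer weights $w$ on $A$ and integers $0\le h<q$, let
\[
D[h,q)=\{R\subseteq A:\ h\le w(R)<q\}.
\]
If this family is non-empty, it is the family of swings of $i$ in the game $[q;w]$ with $w_i=q-h$. Taking the weights $1,2,4,\dots$ on $A$ shows that every one-element family $\{R\}$ occurs in a weighted majority game.

\begin{theorem}\label{thm3}
The Winter value is the unique value on $\cW_k$ that satisfies efficiency (\ax{E}), null player out (\ax{NPO}) and super inter-unions marginality (\IUM) if and only if $k\ge2$.
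\end{theorem}

\begin{proof}
\emph{Existence}. This follows from Observation~\ref{obs}.

\emph{Uniqueness for $k\ge2$}. We proceed in three steps.

\textbf{Step 1.} Suppose that the swings of $i$ in a weighted majority game $v$ form an antichain $D$ under inclusion. We show that
\begin{equation}\label{eqF}
F_i(D)=\sum_{R\in D}F_i(\{R\}).
\end{equation}
This is trivial for $|D|\le1$, so let $|D|\ge2$. Write $v=[q;w]$ with positive integer weights and distinct coalition weights, and let $T$ be the heaviest member of $D$. Obtain $v_1$ by lowering both the quota and the weight of $i$ by $q-w(T)$. Both remain positive, because $D$ has a member lighter than $T$. The swings of $i$ in $v_1$ are $D\setminus\{T\}$. Let $v_2$ be a weighted majority game in which $T$ is his only swing.

Consider the game $z$ of Lemma~\ref{lem3}. A coalition $S$ with $S\cap A=R$ wins in $z$ exactly in the following three situations:
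\[
w(R)\ge q;\qquad R\in D\setminus\{T\}\text{ and }i\in S;\qquad R=T\text{ and }i'\in S.
\]
It wins in $v_1$ exactly in the first two situations and whenever $R=T$. In the first situation $R\not\subseteq T$ because $w(T)<q$. In the second $R\not\subseteq T$ because $D$ is an antichain. Hence $S$ wins in $z$ if and only if it wins in $v_1$ and meets $(A\setminus T)\cup i'$. The latter condition defines a weighted majority game, so $z\in\cW_2$. Lemma~\ref{lem3} gives $F_i(D)=F_i(D\setminus\{T\})+F_i(\{T\})$, and (\ref{eqF}) follows by induction on $|D|$.

\textbf{Step 2.} We show that $\varphi=Wi$ on $\cW_1$. Let $v=[q;w]$ have an integer quota and positive integer weights. Put $m=w_i$, and let $D$ be the family of swings of $i$. Expand $i$ into a set $K$ of $m$ players, and give each of them weight one. The swings of $x\in K$ are the coalitions of weight $q-1$ that do not contain $x$. They form an antichain. They are precisely the sets $R\cup X$ with $R\in D$, $X\subseteq K\setminus x$ and $|X|=q-w(R)-1$. By Lemma~\ref{lem1} and Step 1,
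\begin{equation}\label{eqc}
F_i(D)=\sum_{R\in D}c(R,q-w(R)),\qquad\text{where}\quad
c(R,t)=\sum_{x\in K}\ \sum_{\substack{X\subseteq K\setminus x\\ |X|=t-1}}F_x(\{R\cup X\}).
\end{equation}
Here $F_x$ refers to the expanded structure. Once $K$ is fixed, $c(R,t)$ does not depend on the quota or on the weights in $A$.

Fix $R\subseteq A$ and $1\le t\le m$. Give the players in $A$ the weights $m,2m,4m,\dots$, keep the weight $m$ for $i$, and let the quota be the weight of $R$ plus $t$. Then $R$ is the only swing of $i$, and (\ref{eqc}) reads $F_i(\{R\})=c(R,t)$. Substituting in (\ref{eqc}) proves (\ref{eqF}) for all weighted majority games. Thus (\ref{eqlin}), and hence (\ref{eqL}), holds on $\cW_1$. Apply Lemma~\ref{lem4} to the domain $\cW_1$.

\textbf{Step 3.} Let $2\le r\le k$, and suppose that $\varphi=Wi$ on $\cW_{r-1}$. Let $v$ be the intersection of games $[q_s;w^s]$, $s=1,\dots,r$, with integer quotas and positive integer weights. Expand $i$ into a set $K$ of $\sum_sw_i^s$ players. For each $s$, give $w_i^s$ of these players weight one in the $s$th game and weight zero in the others. We keep the notation $w^s$ for the new weights on $N'=A\cup K$. Let $z\in\cW_r$ be the resulting intersection. Merging $K$ turns $z$ into $v$.

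Take $x\in K$, and number the games so that $w_x^1=1$. A coalition $S\subseteq N'\setminus x$ is a swing of $x$ if and only if
\[
w^1(S)=q_1-1,\qquad w^s(S)\ge q_s\quad(s=2,\dots,r).
\]
Choose an integer $L>w^2(N')$. The conditions on $w^1$ and $w^2$ together are equivalent to
\[
L(q_1-1)+q_2\le Lw^1(S)+w^2(S)<Lq_1 .
\]
These inequalities describe the swings of $x$ in the weighted majority game with quota $Lq_1$, weight $L-q_2$ for $x$, and weight $Lw_j^1+w_j^2$ for $j\ne x$. Its total weight is $Lw^1(N')+w^2(N')-q_2\ge Lq_1$, as required. Intersect this game with the games numbered $3,\dots,r$, in which $x$ is null. The result lies in $\cW_{r-1}$ and gives $x$ the same swings as $z$.

By \ax{M}, $\varphi_x(z)=Wi_x(z)$. Summing over $x\in K$ and using Lemma~\ref{lem1} gives $\varphi_i(v)=Wi_i(v)$. Induction on $r$ completes the proof of uniqueness.

\medskip
\emph{Non-uniqueness for $k=1$}. We construct a second value $\chi$ on $\cW_1$. For a union $C$, put
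\[
\sigma(C)=\{S\in\cA(C):\ v(S)=0,\ v(S\cup C)=1\}.
\]
Let $C\in\cB^l$ be a child of $B\in\cB^{l-1}$. The members of $\cA(C)$ are the sets $R\cup Y$, where $R\in\cA(B)$ and $Y$ is made up of whole children of $B$ other than $C$. For $E\subseteq\cA(C)$, put $E_R=\{S\in E:S\setminus B=R\}$. For a set $Z$ of children of $B$ with $C\in Z$, let $E[Z]$ consist of those $R\in\cA(B)$ for which
\begin{itemize}
\item $E_R$ is non-empty, and
\item for each $C'\in Z\setminus\{C\}$, the family $E_R$ is not closed under the symmetric difference $S\mapsto S\triangle C'$.
\end{itemize}
Define $H_0(N,E)=|E|$ for $E\subseteq\cA(N)=\{\emptyset\}$, and recursively
\begin{equation}\label{eqH}
H_l(C,E)=\sum_{Z\ni C}\frac{(-1)^{|Z|-1}}{|Z|}\,H_{l-1}(B,E[Z]).
\end{equation}
Each $H_l$ vanishes on the empty family, and $H_l(C,E)=H_{l-1}(B,E)$ when $C=B$. Hence
\[
\chi_i(N,v,\cL)=H_l(\{i\},\sigma(\{i\}))
\]
is the same for all $l$ at least as large as the depth, and we take this as the definition of $\chi$. The functions $H_l$ do not depend on $v$, so $\chi$ satisfies \IUM.

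To verify \ax{E}, fix $B\in\cB^{l-1}$. For each $R\in\cA(B)$, regard $Y\mapsto v(R\cup Y)$ as a weighted vote among the children of $B$, possibly with constant outcome. Let $D_C$ be the set of $R$ for which the child $C$ has a swing in this vote. We claim that
\begin{equation}\label{eqD}
\sigma(C)[Z]=\bigcap_{C'\in Z}D_{C'} .
\end{equation}
Let $R\in D_C$ and $C'\ne C$. The family $\sigma(C)_R$ is closed under $S\mapsto S\triangle C'$ exactly when all differences
\[
v(S\cup C\cup C')-v(S\cup C)-v(S\cup C')+v(S)
\]
vanish, where $S$ consists of $R$ and children other than $C$ and $C'$. They do vanish if $R\notin D_{C'}$. Suppose that they vanish and $R\in D_C\cap D_{C'}$. This assumption is symmetric in the two children, so we may take $w(C)\ge w(C')$. For some $S$, both $S$ and $S\cup C$ are then swings of $C'$. Thus $S\cup C'$ wins and $S\cup C$ loses, which is impossible. This proves (\ref{eqD}).

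Let $C^*$ be a heaviest child of $B$. The vote at $R$ is non-constant exactly when $R\in\sigma(B)$, and a heaviest voter has a swing in every non-constant weighted vote. So $D_C\subseteq D_{C^*}=\sigma(B)$ for every child $C$. By (\ref{eqH}) and (\ref{eqD}),
\[
\sum_{C}H_l(C,\sigma(C))=\sum_{Z\ne\emptyset}(-1)^{|Z|-1}H_{l-1}\Big(B,\bigcap_{C\in Z}D_C\Big)=H_{l-1}(B,\sigma(B)).
\]
The last equality holds because the terms for $Z$ and $Z\cup\{C^*\}$ cancel whenever $Z$ is non-empty and $C^*\notin Z$. Since $H_0(N,\sigma(N))=1$, the value $\chi$ satisfies \ax{E}.

To verify \ax{NPO}, let $o$ be a null player. For each union $C\ne\{o\}$, the set $C^-=C\setminus o$ is a union of $\cL_{|N\setminus o}$ at the same level. For $E\subseteq\cA(C^-)$, taken in the restricted structure, put $\widehat E=\{S\in\cA(C):S\setminus o\in E\}$. We claim that $H_l(C,\widehat E)=H_l(C^-,E)$, with the right side computed in the restricted structure.

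This is clear for $l=0$. For $l\ge1$, consider the term of (\ref{eqH}) indexed by $Z$. If $\{o\}\in Z$, then $\widehat E[Z]$ is empty, because $\widehat E$ is closed under adding and deleting $o$. The other sets $Z$ correspond bijectively to the index sets $Z^-=\{C'\setminus o:C'\in Z\}$ of the restricted structure, and $|Z^-|=|Z|$. For fixed $R\in\cA(B)$, deleting $o$ maps the sets $R\cup Y$ onto the corresponding sets for $R\setminus o$. This map commutes with symmetric differences, and $\widehat E_R$ is the preimage of $E_{R\setminus o}$. Hence $R\in\widehat E[Z]$ if and only if $R\setminus o\in E[Z^-]$, and the claim follows by induction on $l$. For $j\ne o$ we have $\sigma(\{j\})=\widehat E$, where $E$ is the corresponding family in the restricted game. So $\chi$ satisfies \ax{NPO}.

Finally, at depth one, (\ref{eqH}) and (\ref{eqD}) show that $\chi$ divides the worth equally among the non-null players. For $[3;2,1,1]$ it gives $(\frac13,\frac13,\frac13)$, whereas $Wi$ gives $(\frac23,\frac16,\frac16)$.
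\end{proof}

The last characterization stays entirely within weighted majority games. Its proof derives inequalities from monotonicity and turns them into equalities by summing over all quotas. Summing over quotas is suggested by the fact that the Shapley--Shubik index, averaged over the quota, equals the weight share \citep{MS}. That fact is not used in the proof.

\begin{theorem}\label{thm4}
The Winter value is the unique value on $\cW_1$ that satisfies efficiency (\ax{E}), null player out (\ax{NPO}) and inter-unions monotonicity (\ax{IUMon}).
\end{theorem}

\begin{proof}
\emph{Existence}. This follows from Observation~\ref{obs}.

\emph{Uniqueness}. Since \ax{IUMon} implies \IUM, the lemmas and the notation $F_i$ are available.

\textbf{Step 1.} Fix $N$, $\cL$, $i$ and positive integer weights $w$ on $A=N\setminus i$. We show that, for integers $0\le h<q$,
\begin{equation}\label{eqsup}
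F_i(D[h,q))\ge\sum_{t=h}^{q-1}F_i(D[t,t+1)).
\end{equation}
By induction on $q-h$, it suffices to prove for $q>h+1$ that
\begin{equation}\label{eqpeel}
F_i(D[h,q))\ge F_i(D[h,h+1))+F_i(D[h+1,q)).
\end{equation}
This is trivial if one of the two families on the right is empty, so suppose that neither is.

Expand $i$ into a set $K$ of $m\ge2$ players. For $t\in\{h+1,q\}$, let $z_t$ be the weighted majority game with quota $mt$, weight $mw_j$ for $j\in A$, weight $m(t-h-1)+1$ for $i$, and weight one for each player in $K\setminus i$. For $R\subseteq A$ and $X\subseteq K$, the coalition $R\cup X$ wins exactly in the following situations:
\[
w(R)\ge t;\qquad h<w(R)<t\text{ and }i\in X;\qquad w(R)=h\text{ and }X=K.
\]
By Lemma~\ref{lem1}, the total payoff of $K$ in $z_t$ is $F_i(D[h,t))$.

In $z_{h+1}$ all members of $K$ have weight one. By Lemma~\ref{lem2}, each of them receives $F_i(D[h,h+1))/m$. A player in $K\setminus i$ has the same swings in $z_q$ as in $z_{h+1}$, so he receives this amount in $z_q$ too.

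The swings of $i$ in $z_q$ include all $R\cup X$ with $R\in D[h+1,q)$ and $X\subseteq K\setminus i$. These are exactly his swings after the null players $K\setminus i$ are added to a game in which his swings are $D[h+1,q)$. By \ax{IUMon} and \ax{NPO}, $\varphi_i(z_q)\ge F_i(D[h+1,q))$. Therefore
\[
F_i(D[h,q))\ge\frac{m-1}{m}\,F_i(D[h,h+1))+F_i(D[h+1,q)).
\]
Letting $m\to\infty$ proves (\ref{eqpeel}).

A dictator receives $1$ by \ax{E} and \ax{N}. So the case $h=0$, $q=w(A)+1$ of (\ref{eqsup}) gives
\begin{equation}\label{eqle}
\sum_{t=0}^{w(A)}F_i(D[t,t+1))\le1.
\end{equation}

\textbf{Step 2.} We show that, for all $N$, $\cL$ and $i$,
\begin{equation}\label{eqone}
\sum_{R\subseteq N\setminus i}F_i(\{R\})=1.
\end{equation}
Give the players in $A$ the weights $1,2,\dots,2^{|A|-1}$, and expand each $j\in A$ in turn into a set of $w_j$ players. The new player set $N'$ has $n=2^{|A|}$ members. For $t=1,\dots,n$, let $g_t$ be the game on $N'$ in which a coalition wins if it has at least $t$ members.

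Applying (\ref{eqle}) on $N'$ with unit weights gives $\sum_t\varphi_x(g_t)\le1$ for every $x\in N'$. By \ax{E}, these $n$ sums add up to $n$. Hence each of them equals $1$, including the one for $x=i$. Now merge the new unions back. By Lemma~\ref{lem1}, $\varphi_i(g_t)=F_i(\{R\})$, where $R$ is the unique subset of $A$ of weight $t-1$. This proves (\ref{eqone}).

\textbf{Step 3.} Let $v=[q;w]$ have an integer quota, positive integer weights and distinct coalition weights. Put $v_t=[t;w]$ for $t=1,\dots,w(N)$. Since there is at most one coalition of any given weight, (\ref{eqsup}) gives
\begin{equation}\label{eqq}
\varphi_j(v_t)\ge\sum_{R\subseteq N\setminus j}F_j(\{R\})\,\Delta_jv_t(R)\qquad\text{for all } j \text{ and } t .
\end{equation}
Sum over $j$ and $t$. By \ax{E}, the left sides add up to $w(N)$. Each $R\subseteq N\setminus j$ is a swing of $j$ for exactly $w_j$ quotas. By (\ref{eqone}), the right sides therefore add up to $\sum_jw_j=w(N)$ as well.

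Hence every inequality in (\ref{eqq}) is an equality. Taking $t=q$ gives a formula of the form (\ref{eqlin}), with coefficients that do not depend on $v$. So (\ref{eqL}) holds, and Lemma~\ref{lem4} gives $\varphi=Wi$.
\end{proof}

\subsection{Independence of the axioms}\label{sec33}

We finish by showing that the axioms are independent and by examining the assumptions on the domain.

\begin{remark}\label{rem1}
The axioms in each characterization are logically independent whenever the domain contains the unanimity games. This includes all TU-games, all simple games and each $\cW_k$.
\begin{itemize}
\item The zero value satisfies \ax{NPO} and \ax{IUMon}, hence \IUM, but violates \ax{E}.
\item For each pair $(N,\cL)$, choose an order $\pi\in\Pi(\cL)$ and pay $\Delta_iv(P_i^\pi)$ to $i$. This value satisfies \ax{E}, \ax{N} and \ax{IUMon}. It differs from $Wi$ on two-player unanimity games, so it violates \ax{NPO}.
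\item The Shapley value, applied without regard to $\cL$, satisfies \ax{E}, \ax{NPO} and \ax{M}. It differs from $Wi$ for $u_{\{1,2,3\}}$ and the coalition structure $\{\{1,2\},\{3\}\}$. So it violates the remaining axiom of the characterization.
\end{itemize}
In particular, \ax{NPO} cannot be weakened to \ax{N}, and \IUM\ cannot be weakened to \ax{M}.
\end{remark}

\begin{remark}\label{rem2}
On these domains the number of levels cannot be bounded. Suppose that only structures of depth at most $d$ are admitted, where $d\ge1$, and fix a linear order of $\mathcal U$. In (\ref{eqWi}), average only over the orders that agree with it inside each member of $\cB^{d-1}$. The proof of Observation~\ref{obs} shows that the resulting value satisfies \ax{E}, \ax{NPO} and \ax{IUMon}. It differs from $Wi$ on $u_{\{i,j\}}$ when $i$ and $j$ lie in the same member of $\cB^{d-1}$. For $d=2$, this shows that \ax{SWU} cannot be dropped from the last assertion of Corollary~\ref{cor}.

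The condition on the total worth in Theorem~\ref{thm1} cannot be omitted either. On the cone of all games with $v(N)=0$, the zero value satisfies the three axioms.
\end{remark}

\begin{remark}\label{rem3}
At depth one, the value $\chi$ from Theorem~\ref{thm3} is equal division among the non-null players. This rule is therefore efficient, symmetric and marginalist on weighted majority games. Every three-player simple game is weighted. Hence Young's axioms do not characterize the Shapley--Shubik index on monotonic simple games with three players.
\end{remark}

\section{Conclusions}\label{sec4}

With a variable player set and an unbounded number of levels, efficiency, null player out and super inter-unions marginality determine the Winter value. This holds on every cone containing a game of non-zero total worth, on every domain of simple games closed under compounding, and on $\cW_k$ for $k\ge2$. On weighted majority games it fails, and inter-unions monotonicity restores it. Thus, in passing from the second characterization of \citet{HSZ} to level structures, both of their symmetry axioms can be replaced by null player out, at the price of letting the player set vary.

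Two questions remain open. We do not know whether \ax{IUMon} in Theorem~\ref{thm4} can be replaced by \IUM\ together with non-negativity of the payoffs. We also have no description of all domains of simple games on which the three axioms suffice. Theorems~\ref{thm2} and~\ref{thm3} settle this question for the domains closed under compounding and for the domains $\cW_k$.

\end{document}
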